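# Optimal assignment and search cost for memory vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory-vector index divides $N$ unit vectors of $\mathbb R^d$ into units, represents each unit by one vector, and scans only the units whose representative correlates with the query. Iscen et al. analyzed it for random data, random units, and queries having correlation $\alpha$ with a stored vector. Their error probabilities lead to a cost of about $2N\ln d/(\alpha^2d)$ inner products. We determine the least cost over all units, representatives and thresholds when $N=d^{\kappa}$. For $\kappa<1+\alpha^{-2}$ it is smaller by an explicit factor, which grows without bound as $\kappa$ approaches this value. From there on it is $N^{1/(1+\alpha^2)+o(1)}$.

We also attain the exact optimum for streaming data with an efficient rule, and we improve on the earlier cost for every database, random or not. Finally, we give matching bounds for overlapping units and for indexes with any fixed number of levels. With more levels, the cost approaches $(N/d)^{1-\alpha^2}$.

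## 1 Introduction

This paper is about retrieving a vector correlated with a query from a large collection, using few inner products. Iscen, Furon, Gripon, Rabbat and Jégou [1] proposed to test a whole group of vectors, called a memory unit, through a single inner product with its *memory vector*. Their main result concerns a unit of $n<d$ independent uniform vectors. With $\beta=\sqrt{1-\alpha^2}$, the pseudo-inverse memory vector (*pinv*) and a threshold $\tau$ give

$$
\mathbb P_{\rm fp}\approx1-\Phi\Big(\tau\sqrt{d/n-1}\Big),\qquad
\mathbb P_{\rm fn}\approx\Phi\Big(\tfrac{\tau-\alpha}{\beta}\sqrt{d/n-1}\Big). \tag{1}
$$

At a fixed miss rate, the minimum over $n$ of their cost $N(1/n+\mathbb P_{\rm fp})$ is asymptotic to

$$
C_0=\frac{2N\ln d}{\alpha^2d}. \tag{2}
$$

They also observe that grouping similar vectors helps, and they model this by assuming that each unit fills a spherical cap. The angle of the cap is a free parameter, so the model does not say how much grouping can deliver.

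Related schemes use overlapping groups [2], nearly orthogonal groups [3], discrete representatives [4], Bloom filters [5] and binary splitting [6]. To our knowledge, none determines the optimal cost. Another line of work draws the representatives at random. In the present cost measure, one level of such spherical filters [7] costs $N^{1/(1+\alpha^2)+o(1)}$ with disjoint units and $N^{1/(1+\alpha)+o(1)}$ with overlapping units. A tree of filters of near-linear size costs $N^{1-\alpha^2+o(1)}$ [8]. The matching lower bound of [8] assumes filters chosen independently of the data, so it does not cover memory vectors.

Our main contribution is the exact optimum of the architecture of [1]. A good assignment replaces $d/n$ in the false positive exponent by $\lambda d/n$, and divides the cost by $\lambda$. We compute the best $\lambda$ for random assignment, for streaming data and for a closed dataset, with a converse in each case. A second contribution removes the randomness of the database: an explicit $\lambda>1$ is attainable on every database in polynomial time. A third contribution gives the optimum for overlapping units and for several levels. Deep indexes improve on both (2) and $N^{1-\alpha^2}$ by a power of $d$.

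As in [1], we count inner products with stored vectors. Methods that first reduce the dimension, or that decode their filters implicitly, lie outside this model and can use less arithmetic. We make no claim about unrestricted running time.

Several ideas come from elsewhere. The counting bound of Section 5.3 and the random cap of Section 5.5 parallel the classical bounds for multiple packings [9], [10], where the list size is fixed. The construction of Section 5.3 uses planting [13], with a Gaussian mixture whose threshold was studied in [11], [12]. The gap between online and offline assignment has an analogue for large submatrices [14], [15]. The minimum-norm argument of Section 5.4 resembles the analysis of core-sets [16], and the lower bounds of Sections 5.7 and 5.8 adapt the reasoning of [8] to representatives fitted to the data.

Section 2 defines the model. Section 3 states how many vectors a unit can hold, and Section 4 gives the resulting search costs. All proofs are in Section 5.

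## 2 Problem Formulation

Fix $\alpha,\epsilon\in(0,1)$ and $\kappa>1$. Let $d\to\infty$ with $N=d^{\kappa+o(1)}$. Unless stated otherwise, $x_1,\dots,x_N$ are independent and uniform on the unit sphere. "With high probability" (whp) means with probability tending to one. The query follows one of the two laws of [1]:

- Under $\mathcal H_0$, $Y$ is uniform on the sphere.
- Under $\mathcal H_1$, $Y=\alpha x_i+\beta Z$, where $i$ is uniform and $Z$ is a uniform unit vector orthogonal to $x_i$.

The *score* of $x$ for a unit vector $m$ is $\sqrt d\,m^\top x$. An *index* consists of disjoint sets $S_1,\dots,S_M\subset\{1,\dots,N\}$, unit vectors $m_j$ and thresholds $t_j$. Unit $j$ is *opened* when the score of $Y$ for $m_j$ exceeds $t_j$. If $\pi_j$ is the probability of this event under $\mathcal H_0$, the cost is

$$
C=M+\sum_j|S_j|\,\pi_j .
$$

The *miss rate* is the probability under $\mathcal H_1$ that no opened unit contains $i$. A vector left out of every unit is thus always missed. Both quantities are computed for the given database.

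A *rule* builds an index from the database, possibly with randomization. We distinguish three classes.

- **Random assignment.** The sets $S_j$ are independent of the data.
- **Online assignment.** The unit of $x_i$, if any, is chosen irrevocably before $x_{i+1}$ is seen.
- **Offline assignment.** There is no restriction.

In all three, the memory vectors and thresholds may depend on the whole database.

We say that the optimal cost of a class is $(1+o(1))c$ if two statements hold for every $\xi>0$. Some rule has whp miss rate at most $\epsilon$ and cost at most $(1+\xi)c$. For every rule, the probability of having both miss rate at most $\epsilon$ and cost at most $(1-\xi)c$ tends to zero. An optimal cost $d^{o(1)}c$ is defined likewise, with $d^{\pm\xi}$ in place of $1\pm\xi$.

## 3 Memory vectors

### 3.1 Capacity of a memory unit

Among $N/d$ random directions, the best one gives a vector a score of about

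$$
s_0=\sqrt{2(\kappa-1)\ln d}.
$$

We ask for more. Fix $\rho\in(0,1)$ and put $s=s_0/\rho$ and $h=s/\sqrt d$. A stored vector is *good* if its score for the memory vector of its unit is at least $s$. The constructions of [1] hold about $1/h^2$ good vectors per unit.

Define the gains

$$
\lambda_{\rm rand}=1,\qquad \lambda_{\rm any}(\rho)=\frac1{1-\rho^2},\qquad
\lambda_{\rm on}(\rho)=\frac2{\rho^2}\Big(\frac\rho{1-\rho}+\ln(1-\rho)\Big), \tag{3}
$$

and let $\lambda_{\rm off}(\rho)$ be the unique root $\lambda>1$ of

$$
\frac{1+\ln\lambda}{\lambda}=1-\rho^2 . \tag{4}
$$

**Theorem 1.** *Let $\lambda$ be $\lambda_{\rm rand}$, $\lambda_{\rm on}(\rho)$ or $\lambda_{\rm off}(\rho)$, according to the class of rules. Let $\xi>0$.*

*(i) Some rule of the class uses $M\le(1+\xi)Nh^2/\lambda$ units and whp makes at least $(1-\xi)N$ vectors good.*

*(ii) For every rule of the class, whp at most $(1+\xi)M\lambda/h^2+\xi N$ vectors are good.*

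*(iii) On every database of $N$ unit vectors, a randomized polynomial-time rule achieves (i) with $\lambda=\lambda_{\rm any}(\rho)$.*

### 3.2 Effect on the hypothesis test

Units can therefore hold $n\sim\lambda d/s^2$ good vectors on average. A threshold $(1-o(1))\alpha s$ finds each good vector with probability tending to one, and gives

$$
\mathbb P_{\rm fp}=\exp\Big(-(1+o(1))\,\lambda\,\frac{\alpha^2d}{2n}\Big).
$$

At the same unit size, (1) gives this expression with $\lambda=1$. The false positive rate is thus raised to the power $\lambda$. Part (ii) also shows that no change of memory vector alone increases the capacity to first order. The gain has to come from the assignment.

### 3.3 Online assignment

The optimal online rule has parameters $M$, $\rho'<\rho$ and $\eta>0$. Let $p$ be the standard normal measure of $[\rho's,\rho's+1]$, and let $\mu=Mp$. Unit $j$ keeps a vector $v_j$, initially of length $h$ and of independent uniform direction. When $x$ arrives, multiply it by an independent length so as to obtain a standard Gaussian vector $g$. Then:

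1. Compute $\mathcal J=\{j: v_j^\top g/\|v_j\|\in[\rho's,\rho's+1]\}$.
2. With probability $\min\{1,|\mathcal J|/((1+\eta)\mu)\}$, store $x$ in a uniformly chosen unit $j\in\mathcal J$. Otherwise leave it out.
3. If $x$ was stored, set $v_j\leftarrow v_j+h(1-\rho'\|v_j\|)\,u$, where $u$ is the normalized component of $x$ orthogonal to $v_j$.

The memory vectors are the final $v_j$, normalized. An insertion takes about $M$ inner products, as does a query.

## 4 Cost of the search

### 4.1 Disjoint memory units

Put $r=\alpha\sqrt{\kappa-1}$.

**Theorem 2.** *If $r<1$, the optimal cost of each of the three classes is*

$$
(1+o(1))\,\frac{1-\epsilon}{\lambda(r)}\,C_0,
$$

*where $\lambda$ is the gain of the class. The same cost with $\lambda=\lambda_{\rm any}$ is attainable on every database in randomized polynomial time. If $r\ge1$, the optimal online and offline costs are $N^{1/(1+\alpha^2)+o(1)}$, and this is attainable on every database.*

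The factor $1-\epsilon$ comes simply from leaving vectors out. The gains are as follows.

| $r^2$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| random assignment, as in [1] | 1 | 1 | 1 | 1 |
| arbitrary database | 1.3 | 2.0 | 4.0 | 10.0 |
| online assignment | 2.5 | 4.7 | 11.9 | 34.5 |
| offline assignment | 2.6 | 5.4 | 14.8 | 48.9 |

**Remark.** For small $r$, $\lambda_{\rm on}=1+\frac43r+O(r^2)$ and $\lambda_{\rm off}=1+\sqrt2\,r+O(r^2)$. The same two constants occur in [14]. As $r\to1$, both gains diverge, and so does $\lambda_{\rm off}/\lambda_{\rm on}$.

### 4.2 Overlapping memory units

**Theorem 3.** *Allow the sets $S_j$ to overlap. If $\kappa<1+1/\alpha$, the optimal offline cost is still $(1+o(1))(1-\epsilon)C_0/\lambda_{\rm off}(r)$. If $\kappa\ge1+1/\alpha$, it is $N^{1/(1+\alpha)+o(1)}$.*

### 4.3 Several levels

An index with $L$ levels is a rooted tree of depth at most $L$ whose leaves hold disjoint units. Every node other than the root has a memory vector and a threshold. The root is always opened. Any other node is tested when its parent is opened, and is opened if the test is positive. The cost is the expected number of tests and scanned vectors under $\mathcal H_0$. Put $\gamma_\ell=1+\alpha^2+\dots+\alpha^{2(\ell-1)}$ and $\gamma_0=0$.

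**Theorem 4.** *For fixed $L\ge1$, the optimal offline cost with $L$ levels is*

$$
d^{o(1)}\min\big\{(N/d)^{1/\gamma_L},\;N^{1/\gamma_{L+1}}\big\}.
$$

The exponent $1/\gamma_L$ decreases to $1-\alpha^2$.

## 5 Analysis

Sections 5.2 to 5.5 prove Theorem 1. They use the relations $e^{\rho^2s^2/2}=d^{\kappa-1}$ and $h^{-2}\asymp d/\ln d$. Sections 5.6 to 5.8 prove Theorems 2 to 4.

### 5.1 Distribution of the scores

**Hypothesis $\mathcal H_0$.** The projection of $\sqrt d\,Y$ on a subspace of fixed dimension $k$ has density proportional to $(1-\|u\|^2/d)_+^{(d-k-2)/2}$. This density is bounded. It equals $1+o(1)$ times the standard normal density, uniformly for $\|u\|=O(\sqrt{\ln d})$. Together with the classical bound on caps, this shows that the probability $\pi(t)$ of a score above $t\ge0$ satisfies

$$
\pi(t)\le e^{-t^2/2},\qquad \pi(t)\ge d^{-o(1)}e^{-t^2/2}\ \text{ if }t=O(\sqrt{\ln d}). \tag{5}
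$$

The lower bound already holds for scores in $[t,t+1]$.

**Hypothesis $\mathcal H_1$.** Let $x_i$ have score $u$. The cap bound for $Z$, in dimension $d-1$, gives for $w\ge0$

$$
\mathbb P\big(\pm(\sqrt d\,m^\top Y-\alpha u)\ge w\big)\le2e^{-w^2/(2\beta^2)}. \tag{6}
$$

**The database.** Let $\hat P$ be the empirical measure of $N$ samples from $P$. In a class of VC dimension $V$, every set satisfies $\hat P-P\le\eta\sqrt{\hat P}$, except on an event of probability $4(2N+1)^Ve^{-N\eta^2/4}$ [17, Theorem 5.1]. This inequality implies $\hat P\le2P+\eta^2$. Half-spaces have $V=d+1$. Hence whp, simultaneously for all unit vectors $m$ and all $u\ge0$,

$$
\#\{i:\sqrt d\,m^\top x_i\ge u\}\le2Ne^{-u^2/2}+O(d\ln d). \tag{7}
$$

Write $x_i=g_i/\|g_i\|$ with independent standard Gaussian $g_i$. Whp all lengths are $(1+o(1))\sqrt d$, so the score of $x_i$ is $(1+o(1))m^\top g_i$. We also use two bounds from [18]. A standard Gaussian $d\times\nu$ matrix has largest singular value at most $\sqrt d+\sqrt\nu+w$. If $\nu\le d$, its smallest singular value is at least $\sqrt d-\sqrt\nu-w$. Each bound fails with probability at most $e^{-w^2/2}$.

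### 5.2 Random assignment

**Construction.** We make a slightly more general computation, needed again below. Let $\lambda\ge1$ and

$$
g_i'=e_i+\sqrt{(\lambda-1)/n}\;w,\qquad 1\le i\le n, \tag{8}
$$

where $w$ and the $e_i$ are independent standard Gaussian vectors. The sum $b=\sum_i g_i'$ has covariance $n\lambda I$. It is independent of $g_i'-b/n$, which has covariance $(1-1/n)I$. For $m=b/\|b\|$ and $n=o(d)$, we get in probability

$$
m^\top g_i'=\|b\|/n+O(1)=(1+o(1))\sqrt{\lambda d/n}. \tag{9}
$$

Part (i) follows with $\lambda=1$ and $n=\lfloor\lambda'/h^2\rfloor$, for $\lambda'<1$ close to $1$.

**Converse.** If a unit has $k$ good members, the matrix of its $g_i$ has squared operator norm at least $(1-o(1))ks^2$. The units are independent of the data. Whp, for all $j$, this norm is therefore at most $\sqrt d+\sqrt{|S_j|}+2\sqrt{\ln N}$. Thus $k\le\big((1+\xi)d+O_\xi(|S_j|)\big)/s^2$. Since $s\to\infty$, summing over the units proves (ii).

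### 5.3 Offline assignment

Let $\psi(v)=(v-1-\ln v)/2$. The ratio $2\psi(v)/v$ increases from $0$ to $1$ on $[1,\infty)$, and equals $\rho^2$ at $v=\lambda_{\rm off}$.

#### 5.3.1 Converse

Let $\lambda'>\lambda_{\rm off}$ and $n=\lceil\lambda'/h^2\rceil$. If $n$ vectors have score at least $s$ for a common $m$, then $\|\sum g_i\|^2/n\ge(1-o(1))\lambda'd$. For a fixed set of vectors, the left side is $\chi^2_d$, so this has probability at most $e^{-d\psi(\lambda')+o(d)}$. The number of sets is at most $(eN/n)^n=e^{\rho^2\lambda'd/2+o(d)}$. Since $2\psi(\lambda')>\rho^2\lambda'$, whp

$$
\text{every unit vector gives score at least }s\text{ to fewer than }\lambda'/h^2\text{ database vectors.} \tag{10}
$$

This proves (ii).

#### 5.3.2 Construction

We show that a random database can be coupled closely with a clustered one. Fix $\lambda'\in(1,\lambda_{\rm off})$, and then $\lambda>\lambda'$ with $2\psi(\lambda)<\rho^2\lambda'$. Let $n=\lfloor\lambda'/h^2\rfloor$. After leaving out fewer than $n$ vectors, we may assume $N=Mn$. Then $n=o(d)$ and, for large $d$,

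$$
d\,\psi(\lambda)\le n\ln M. \tag{11}
$$

Draw a uniform ordered partition $\sigma=(S_1,\dots,S_M)$ into blocks of size $n$. Generate each block independently by (8). Let $G'$ be the resulting database, $P$ its marginal law, and $P_0$ the standard Gaussian law. We write $D$, $I$ and $H$ for divergence, mutual information and entropy.

**Lemma.** $D(P\|P_0)=o(Md)$.

*Proof.* For a nonempty set $T$ of at most $n$ indices, put

$$
v_T=1+(\lambda-1)\frac{|T|}n,\qquad
q_T=\frac1{|T|}\Big\|\sum_{i\in T}g_i'\Big\|^2,\qquad
\ell_T=\frac12\Big(1-\frac1{v_T}\Big)q_T-\frac d2\ln v_T .
$$

Set $v_\emptyset=1$ and $\ell_\emptyset=0$. Given $\sigma$, if $T$ lies within a block, the vectors of $T$ have density $e^{\ell_T}$ relative to the standard Gaussian law, and $q_T/v_T$ is $\chi^2_d$. Each block thus has divergence $d\psi(\lambda)$, and

$$
D(P\|P_0)=Md\,\psi(\lambda)-I(\sigma;G').
$$

We have $H(\sigma)\ge N\ln M-N$, $H(S_1)\le n\ln(eM)$ and $H(\sigma|G')\le M\,H(S_1|G')$. Hence $I(\sigma;G')\ge M\,I(S_1;G')-2N$. As $N=o(Md)$, it suffices to prove

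$$
I(S_1;G')\ge d\,\psi(\lambda)-o(d). \tag{12}
$$

Draw $S$ from the conditional law of $S_1$ given $G'$, independently of $\sigma$ given $G'$. Then $(S,G')$ has the law of $(S_1,G')$, and

$$
I(S_1;G')=I(S;\sigma,G')=I(S;\sigma)+I(S;G'|\sigma).
$$

We bound both terms with the variational inequality $D(Q\|Q')\ge\mathbb E_Qf-\ln\mathbb E_{Q'}e^f$. Fix $\eta>0$. Call a block *heavy* if it contains at least $\eta n$ elements of $S$. Let $K$ be the number of elements of $S$ in heavy blocks.

*First term.* Suppose that $S$ is uniform and independent of $\sigma$. For a union $U$ of at most $1/\eta$ blocks, comparison with sampling with replacement [19] gives $\mathbb E M^{|S\cap U|}\le(1+1/\eta)^n$. There are at most $(M+1)^{1/\eta}$ such unions, and the heavy blocks form one of them. So $\ln\mathbb EM^K=o(d)$ under independence. Taking $f=K\ln M$ yields

$$
I(S;\sigma)\ge\mathbb E[K]\ln M-o(d). \tag{13}
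$$

*Second term.* Take $f=\ell_S-\sum_j\ell_{S\cap S_j}$. If $S$ and $G'$ are independent given $\sigma$, the vectors of $S$ have density $\exp\sum_j\ell_{S\cap S_j}$, so $e^f$ has mean one. Under the true law, $\mathbb E\ell_S=d\psi(\lambda)$. Therefore

$$
I(S;G'|\sigma)\ge d\,\psi(\lambda)-\mathbb E\sum_j\ell_{S\cap S_j}.
$$

Let $\Delta$ be the maximum of $(q_T/(v_Td)-1)_+$ over nonempty subsets $T$ of blocks. There are at most $M2^n=e^{o(d)}$ such sets, so the $\chi^2$ tail bound gives $\mathbb E\Delta=o(1)$. Each of them satisfies

$$
\ell_T\le d\,\psi(v_T)+\tfrac d2(v_T-1)\Delta .
$$

For heavy blocks we use convexity, $\psi(v_T)\le\psi(\lambda)|T|/n$. For the others we use $\psi(v_T)\le(v_T-1)^2\le\lambda^2\eta|T|/n$. Since $\sum_j(v_{S\cap S_j}-1)=\lambda-1$, we obtain

$$
I(S;G'|\sigma)\ge d\,\psi(\lambda)\big(1-\mathbb E[K]/n\big)-\lambda^2\eta d-o(d). \tag{14}
$$

In the sum of (13) and (14), the coefficient of $\mathbb E[K]$ is nonnegative by (11). As $\eta$ is arbitrary, (12) follows. ∎

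Talagrand's inequality [20] states that any law $P$ can be coupled with $P_0$ at expected squared Euclidean distance at most $2D(P\|P_0)$. We can thus couple $(\sigma,G')$ with the true database so that

$$
\mathbb E\sum_i\|g_i-g_i'\|^2=o(Md)=o(Ns^2).
$$

The rule samples $(\sigma,G')$ given the database. It uses the blocks of $\sigma$ as units, and the normalized block sums of $G'$ as memory vectors. By (9), whp all but $o(N)$ of the $g_i'$ satisfy $m_j^\top g_i'=(1+o(1))s\sqrt{\lambda/\lambda'}$ in their own unit. Whp all but $o(N)$ also satisfy $\|g_i-g_i'\|=o(s)$. So $(1-o(1))N$ vectors are good. Taking $\lambda'$ close to $\lambda_{\rm off}$ proves (i).

### 5.4 Online assignment

For $\rho'\in(0,1)$ let

$$
F(y)=\int_0^y\frac{2u\,du}{(1-\rho'u)^2},\qquad\text{so that }F(1)=\lambda_{\rm on}(\rho').
$$

#### 5.4.1 Construction

Fix $\rho'<\rho$ and $0<\lambda'<\lambda_{\rm on}(\rho')$. Run the rule of Section 3.3 with $n=\lfloor\lambda'/h^2\rfloor$ and $M=\lceil N/n\rceil$. Then $\mu=d^{\Omega(1)}$.

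We compare the rule with an *ideal process*. At each step, with probability $1/(1+\eta)$, this process picks a uniform unit $j$, draws $g$ conditioned on $j\in\mathcal J$, and updates $v_j$. Otherwise it stores nothing.

**The two processes agree whp.** Given the sequence of chosen units, the units of the ideal process evolve independently, each with a rotation-invariant law. By (5), whp the directions of distinct units have inner products at most $d^{-1/3}$ in absolute value at all times.

Consider such a state and let $k=\lceil\ln^2d\rceil$. The projections of $g$ on at most $k$ of these directions have a covariance within $kd^{-1/3}$ of the identity in operator norm. On the product of the intervals $[\rho's,\rho's+1]$, their density is therefore $1+o(1)$ times the standard one, uniformly. Expanding the $k$-th power gives

$$
\mathbb E|\mathcal J|^k\le(1+o(1))\,\mathbb E\,\mathrm{Bin}(M,p)^k\le(1+o(1))(\mu+k)^k .
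$$

The ideal process produces the outcome $(j,g)$ with density $\mathbf 1\{j\in\mathcal J\}/((1+\eta)\mu)$ relative to the Gaussian law. The rule has the same density unless $|\mathcal J|>(1+\eta)\mu$. The total variation distance for one step is

$$
\mathbb E\Big(\frac{|\mathcal J|}{(1+\eta)\mu}-1\Big)_+\le\mathbb E\Big(\frac{|\mathcal J|}{(1+\eta)\mu}\Big)^k=o(1/N).
$$

The two processes can thus be coupled to agree throughout, whp.

**Scores in the ideal process.** Whp every unit receives at most $n$ vectors, and $(1-o(1))N/(1+\eta)$ vectors are stored. Condition on such a sequence of chosen units. After $l$ insertions, a unit has norm $y_l$, where

$$
y_0=h,\qquad y_l^2=y_{l-1}^2+h^2(1-\rho'y_{l-1})^2 .
$$

While $y_{l-1}\le1$, each insertion increases $F$ by $(1+o(1))h^2$. Hence $F(y_n)\le\lambda'+o(1)$, and $y_n\le1-c$ for a constant $c>0$.

Let $x$ enter a unit of norm $y$. Its component along $v_j$ is $a=(1+o(1))\rho'h$ in probability. Just after the update,

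$$
v_j^\top x=ay+\sqrt{1-a^2}\,h(1-\rho'y)=(1+o(1))h .
$$

In each later update of this unit, $u$ is uniform on the unit sphere of $v_j^\perp$ given the past. The changes in $v_j^\top x$ are therefore martingale differences, of total variance at most $nh^2/(d-1)=o(h^2)$. With probability $1-o(1)$, the final score of $x$ is at least $(1-o(1))s/(1-c)\ge s$. Markov's inequality, with $\eta$ small and $\rho',\lambda'$ close to $\rho,\lambda_{\rm on}(\rho)$, proves (i).

#### 5.4.2 Converse

Let $M_0=\lceil Nh^2\rceil$. Part (ii) is trivial when $M>M_0$, so we consider only the first $M_0$ units in order of creation. Condition on the randomness of the rule.

**The rule has limited choice.** Put $M_1=M_0\ln d$ and $p_{ij}=\mathbb P(i\in S_j\mid x_1,\dots,x_{i-1})$. Remove $i$ from $S_j$ whenever $p_{ij}<1/M_1$. This removes at most $N/\ln d$ vectors in expectation.

Fix a unit $j$. Let $z_1,z_2,\dots$ be its remaining members in order of arrival, followed by fresh uniform vectors. For any event $E$ determined before time $i$ on which $p_{ij}\ge1/M_1$, and any set $B$ of normalized surface measure $|B|$,

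$$
\mathbb P(E,\ i\in S_j,\ x_i\in B)\le\mathbb P(E)\,|B|\le M_1|B|\;\mathbb P(E,\ i\in S_j).
$$

Summing over the arrival time of $z_l$ shows that its conditional density given $z_1,\dots,z_{l-1}$ is at most $M_1$. Every deterministic subsequence inherits this property.

**One subsequence.** Fix $\rho'\in(\rho,1)$ and $\lambda'>\lambda_{\rm on}(\rho')$. Let $n=\lceil\lambda'/h^2\rceil$, and relabel a deterministic subsequence as $z_1,\dots,z_n$. Let $v_l$ be the vector of least norm with $v_l^\top z_k\ge h$ for all $k\le l$, when one exists. Put $v_0=0$ and $y_l=\|v_l\|$.

Call step $l$ *lucky* if $v_{l-1}$ exists and $v_{l-1}^\top z_l>\rho'h\,y_{l-1}$. By (5), its conditional probability of being lucky is at most $M_1e^{-\rho'^2s^2/2}=d^{-\Omega(1)}$.

Suppose that all $n$ vectors have score at least $s$ for some unit vector. Then every $v_l$ exists, and $y_0\le\dots\le y_n\le1$. The vector $v_l$ lies in the convex set whose point of least norm is $v_{l-1}$. At a step that is not lucky, we therefore have

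$$
y_l^2-y_{l-1}^2\ge\|v_l-v_{l-1}\|^2\ge\big((v_l-v_{l-1})^\top z_l\big)^2\ge h^2(1-\rho'y_{l-1})^2 .
$$

It follows that $F(y_l)-F(y_{l-1})\ge h^2$. There are at most $\lambda_{\rm on}(\rho')/h^2$ such steps, so $\Omega(n)$ steps are lucky. This has probability at most $2^nd^{-\Omega(n)}=e^{-\Omega(d)}$.

**All units.** Fix a large constant $K$. There are at most $M_02^{K/h^2}=e^{o(d)}$ choices of a unit and of a subset of its first $K/h^2$ positions. Hence whp every unit with at most $K/h^2$ remaining members has fewer than $n$ good ones among them. There are at most $Nh^2/K$ larger units. By (10), together they have at most $2\lambda_{\rm off}N/K$ good members. Taking $K$ large and $\rho',\lambda'$ close to $\rho,\lambda_{\rm on}(\rho)$ proves (ii).

### 5.5 Arbitrary databases

Fix $\rho'<\rho$ and $0<\lambda'<1/(1-\rho'^2)$, and let $n=\lfloor\lambda'/h^2\rfloor$. We show that any family of at least $N/\ln d$ unit vectors contains $(1-o(1))n$ vectors with score at least $s$ for a common $m$. Removing such units one after another proves (iii).

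Draw a uniform direction $v$, and let $E$ be the subfamily with scores in $[\rho's,\rho's+1]$. By (5), $\mathbb E|E|\ge2d^{1+c}$ for some $c>0$. Fix $v$ with $|E|\ge d^{1+c}$. Let $\bar x$ and $\Sigma$ be the mean and the second moment matrix of $E$.

Put $K=\sqrt{\ln d}$ and $\eta=K^{-1/2}$. Since $\operatorname{tr}\Sigma=1$, some subspace $V$ of dimension $d'=\lfloor d/K\rfloor+2$ contains $v$, $\bar x$, and all eigenvectors of $\Sigma$ with eigenvalue above $K/d$. Let $P_V$ be the projection on $V$.

**Case 1: at least $\eta|E|$ vectors of $E$ have $\|P_Vx\|^2\ge\eta$.** Draw $m$ uniformly on the sphere of $V$. Apply (5) in dimension $d'$, with $t=s\sqrt{d'/(d\eta)}=o(s)$. Each of these vectors has score at least $s$ with probability $d^{-o(1)}$. The expected number of such vectors is at least $d^{1+c-o(1)}\ge2n$.

**Case 2: otherwise.** Sample $z_1,\dots,z_n$ independently from $E$. Whp only $o(n)$ samples are repeats. The vectors $\tilde z_l=z_l-P_Vz_l$ have mean zero and covariance of norm at most $K/d$. For $w=\sum_l\tilde z_l$,

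$$
w^\top z_l=\|\tilde z_l\|^2+e_l,\qquad \mathbb Ee_l^2\le nK/d=o(1).
$$

Hence whp $w^\top z_l\ge1-o(1)$ for all but $o(n)$ indices, and $\|w\|^2=\sum_lw^\top z_l\le(1+o(1))n$.

Let $m'=\rho'v+(1-\rho'^2)h\,w$. At those indices $m'^\top z_l\ge(1-o(1))h$. Since $w\perp v$,

$$
\|m'\|^2\le\rho'^2+(1-\rho'^2)^2\lambda'+o(1),
$$

which is smaller than $1$ by a constant. The normalization of $m'$ is the required memory vector.

A count in $[0,N]$ with mean at least $2$ reaches half its mean with probability at least $1/N$. Every random choice above can be checked, so polynomially many trials suffice. This completes the proof of Theorem 1. ∎

### 5.6 From capacity to cost

We prove Theorem 2 for $r<1$. The case $r\ge1$ is the case $L=1$ of Section 5.8.

**Construction.** Take $s=(1+2\xi)\sqrt{2\ln d}/\alpha$, that is, $\rho=r/(1+2\xi)$. Apply Theorem 1(i) or (iii) to the first $\lceil(1-\epsilon+\xi)N/(1-\xi)\rceil$ vectors. Set every threshold to $(1+\xi)\sqrt{2\ln d}$.

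By (6), good vectors are found with probability $1-o(1)$, so the miss rate is at most $\epsilon$. By (5), scanning costs at most $N/d=o(C_0)$. The gains are continuous, so the bound on $M/C_0$ tends to $(1-\epsilon)/\lambda(r)$ as $\xi\to0$.

**Converse.** We may assume $C\le C_0$. By Markov's inequality, all but $o(N)$ stored vectors lie in units with $\pi_j\le(C_0/N)\ln d=d^{-1+o(1)}$. By (5), these units have $t_j\ge(1-o(1))\sqrt{2\ln d}$.

Take $s=(1-\xi)\sqrt{2\ln d}/\alpha$, so that $\rho=r/(1-\xi)<1$ for small $\xi$. By (6), a vector in such a unit is found with probability $o(1)$ unless it is good. At least $(1-\epsilon-o(1))N$ vectors must therefore be good. Theorem 1(ii) gives

$$
M\ge\frac{(1-\epsilon-\xi-o(1))(1-\xi)^2}{(1+\xi)\,\lambda(\rho)}\,C_0 .
$$

Let $\xi\to0$. ∎

### 5.7 Overlapping units

**Construction.** For $\kappa<1+1/\alpha$, use Theorem 2. Otherwise use the filters of [7]. Draw $M=\lceil N^{1/(1+\alpha)}\rceil$ uniform directions, and use $t=\sqrt{(1-\xi)(1+\alpha)\ln M}$ as the threshold both for membership and for opening.

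By the density estimate of Section 5.1, a vector and its query both pass a given filter with probability at least $d^{-o(1)}e^{-t^2/(1+\alpha)}=M^{-1+\xi-o(1)}$. The expected miss rate is thus $o(1)$. The expected cost is at most $M+NMe^{-t^2}=N^{1/(1+\alpha)+O(\xi)}$. Markov's inequality gives both bounds whp.

**Converse.** Suppose $C\le N/A$. If $\kappa<1+1/\alpha$, take $A=N/C_0=d^{1-o(1)}$. Otherwise take $A=N^\theta$ with any $\theta\in(\alpha/(1+\alpha),1)$, so that $A\ge d^{1+\Omega(1)}$. In both cases $M\le N/A$ and

$$
N^{\alpha/(1+\alpha)}/A=d^{-\Omega(1)}. \tag{15}
$$

For $i\in S_j$, let $u_{ij}$ be the positive part of the score of $x_i$ for $m_j$. Call the pair *high* if $u_{ij}>s_0$, and *low* otherwise. By (7), each unit has at most $d^{1+o(1)}$ high pairs. Its low pairs satisfy

$$
\sum_i e^{u_{ij}^2/2}\le N+\int_0^{s_0}ue^{u^2/2}\big(2Ne^{-u^2/2}+O(d\ln d)\big)\,du\le Nd^{o(1)} .
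$$

By Markov's inequality, all but $o(N)$ vectors $i$ satisfy

$$
\sum_{j:\,i\in S_j}\pi_j\le\frac{\ln d}A,\qquad
\sum_{j\text{ low}}e^{u_{ij}^2/2}\le\frac{Nd^{o(1)}}A,\qquad
\#\{j\text{ high}\}\le\frac{d^{1+o(1)}}A .
$$

Fix such an $i$. By (5), its units have $t_j\ge(1-o(1))\sqrt{2\ln A}$ and $e^{-t_j^2/2}\le d^{o(1)}\pi_j+N^{-2}$. For $t,u\ge0$,

$$
\frac{(t-\alpha u)_+^2}{\beta^2}\ge\frac{t^2-\alpha u^2}{1+\alpha}.
$$

Indeed, the difference is $\alpha(t-u)^2/\beta^2$ if $t\ge\alpha u$, and the right side is negative otherwise. By (6) and Hölder's inequality, the probability of finding $i$ through a low pair is at most

$$
2\sum_{j\text{ low}}\big(e^{u_{ij}^2/2}\big)^{\frac\alpha{1+\alpha}}\big(e^{-t_j^2/2}\big)^{\frac1{1+\alpha}}\le d^{o(1)}N^{\alpha/(1+\alpha)}/A .
$$

This is $o(1)$ by (15).

If $\kappa\ge1+1/\alpha$, then $i$ has no high pair, so the miss rate tends to one. If $\kappa<1+1/\alpha$, it has at most $d^{o(1)}$ high pairs. With $s$ as in the converse of Section 5.6, each high pair of score below $s$ finds $i$ with probability $d^{-\Omega(1)}$. So at least $(1-\epsilon-o(1))N$ vectors are good in some unit. The bound on $M$ follows from (10). ∎

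### 5.8 Several levels

#### 5.8.1 Construction

Let $B$ be the target cost. We first build routing levels from random filters, as in [8]. Each node at depth $\ell-1$ gets $b_\ell=\lceil B^{\alpha^{2(\ell-1)}}\rceil$ children with independent uniform directions. Each vector descends to the child giving it the highest score. The threshold at depth $\ell$ is $t_\ell=(1-2\xi)\alpha\sqrt{2\ln b_\ell}$.

By (5), whp every vector has score at least $(1-\xi)\sqrt{2\ln b_\ell}$ at each depth. By (6), its query opens the whole path with probability $1-o(1)$.

There are $O(B^{\gamma_\ell})$ nodes at depth $\ell$. Whp all their directions have pairwise inner products $o(1)$, also across depths. A query that opens a path $m_1,\dots,m_\ell$ then has score at least $(1-o(1))(\sum_k t_k^2)^{1/2}$ for the direction of $\sum_kt_km_k$. So each node at depth $\ell$ is opened with probability at most $B^{-\alpha^2\gamma_\ell}d^{O(\xi)}$. Since $\gamma_\ell-\alpha^2\gamma_{\ell-1}=1$, each level costs $Bd^{O(\xi)}$.

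For $B=N^{1/\gamma_{L+1}}$, use $L$ routing levels. Scanning costs $NB^{-\alpha^2\gamma_L}d^{O(\xi)}=Bd^{O(\xi)}$. This rule is online and works on every database.

For $B=(N/d)^{1/\gamma_L}$, use $L-1$ routing levels. Then cut each cell into as few units as possible, each of size at most $n_1=\lfloor d/\ln^2d\rfloor$. Testing these units costs at most

$$
\big(N/n_1+O(B^{\gamma_{L-1}})\big)B^{-\alpha^2\gamma_{L-1}}d^{O(\xi)}=Bd^{O(\xi)} .
$$

Apply the singular value bound with $w=2\sqrt{n_1\ln N}=o(\sqrt d)$, and take a union bound. Whp every set of at most $n_1$ database vectors has a Gram matrix with least eigenvalue at least $1-o(1)$. For a unit with matrix $X$, the pinv vector $X(X^\top X)^{-1}\mathbf 1$ thus has squared norm at most $(1+o(1))n_1$. Once normalized, it gives every member a score of at least $(1-o(1))\ln d$. The threshold $\frac\alpha2\ln d$ makes both the misses and the scanning cost $o(1)$.

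#### 5.8.2 Converse

Put $\eta=(1-\epsilon)/2$. Call a vector *findable* if its query finds it with probability at least $\eta$. At least $\eta N$ vectors are findable. Let $n_v$ be the number of findable vectors below a node $v$, and $\pi_v$ the probability that $v$ is opened under $\mathcal H_0$. We claim that on the event (7),

$$
n_v\le d^{o(1)}\big(d+N\pi_v^{1/\alpha^2}\big). \tag{16}
$$

Let $V$ be a subspace of dimension $L$ containing the memory vectors on the path to $v$. Whether $v$ is opened depends only on $U=\sqrt d\,P_VY$. Take a findable $x$ below $v$, put $a=\sqrt d\,P_Vx$, and suppose $\|a\|^2\le2\ln N$.

For the query of $x$, we have $U=\alpha a+\beta W$ with $W=\sqrt d\,P_VZ$. The projection on $x^\perp$ is nearly an isometry on $V$, so $W$ has bounded density and bounded second moment. The opening region therefore meets a ball of constant radius about $\alpha a$ in a volume bounded away from zero. The density estimate under $\mathcal H_0$ gives $\pi_v\ge d^{-o(1)}e^{-\alpha^2\|a\|^2/2}$. Thus every findable vector below $v$ satisfies

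$$
\|a\|^2\ge\min\{2\alpha^{-2}\ln(1/\pi_v),\,2\ln N\}-o(\ln d).
$$

The sphere of $V$ has a $(1/\ln d)$-net of size $d^{o(1)}$. Each such vector has score at least $(1-1/\ln d)\|a\|$ for some point of the net. Now (7) gives (16).

Regard each stored vector as a child of its leaf. The cost $C\ge1$ is then the sum, over all nodes $v$ other than the root, of the opening probability of the parent of $v$. Share the term of $v$ equally among the findable vectors below it. Some findable vector receives at most $C/(\eta N)$ in total. Its path $v_0,\dots,v_k$ has $k\le L+1$ and $n_{v_k}=1$, and it satisfies

$$
\pi_{v_{\ell-1}}/n_{v_\ell}\le C/(\eta N),\qquad 1\le\ell\le k .
$$

Put $R_\ell=N/n_{v_\ell}$, so that $R_0\le1/\eta$. Fix $0<\xi<\kappa-1$. As long as $n_{v_{\ell-1}}\ge d^{1+\xi}$, (16) gives $\pi_{v_{\ell-1}}\ge d^{-o(1)}R_{\ell-1}^{-\alpha^2}$. Hence $R_\ell\le d^{o(1)}CR_{\ell-1}^{\alpha^2}$.

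At the first $\ell$ with $n_{v_\ell}<d^{1+\xi}$, we obtain $R_\ell\le d^{o(1)}C^{\gamma_\ell}$. There are two cases.

- If $\ell\le L$, then $C^{\gamma_L}\ge N/d^{1+\xi+o(1)}$.
- If $\ell=L+1$, then $R_\ell=N$ and $C^{\gamma_{L+1}}\ge Nd^{-o(1)}$.

Letting $\xi\to0$ proves Theorem 4. ∎

## 6 Conclusion

For random databases of polynomial size, we have determined the cost of a one-level memory-vector index: to its leading constant below $N=d^{1+1/\alpha^2}$, and to its exponent from there on. The pinv vector is already optimal to first order for random units. Choosing the units raises the false positive rate to an explicit power, and much of this gain is available in one pass over a stream. Further levels give a polynomial gain, whose exponent is also exact.

Two questions remain open. The offline construction is not efficient, and we do not know whether a polynomial-time rule can exceed $\lambda_{\rm on}$. For the worst database, we know only that the gain lies between $\lambda_{\rm any}$ and $\lambda_{\rm off}$.
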